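# A Parameterized Approximation Scheme for Liquid Democracy with Few Sinks, Bounded Genus and Few One-Way Delegations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In liquid democracy a voter may name several acceptable delegates. The RESOLVE DELEGATION problem asks to pick one for each delegating voter so that the heaviest sink collects as few votes as possible. Dey, Maiti and Sharma asked whether FPT algorithms can beat the logarithmic approximation ratio for this problem. We give a deterministic $(1+\varepsilon)$-approximation in time $f(t,g,\alpha,\varepsilon)\,n^{O(1)}$. Here $t$ is the number of sinks, $g$ is the Euler genus of the delegation graph, and $\alpha$ is the number of unreciprocated arcs between non-sinks. The treewidth, the degrees and the optimum are unrestricted.

The algorithm rests on a contraction theorem. For fixed $t$, $g$ and $\varepsilon$, a connected graph of genus $g$ has $O(\log n)$ contractions of treewidth $O(\log n/\log\log n)$ which together reproduce the part weights of every partition into $t$ connected parts, up to an $\varepsilon$ fraction of the total weight. The same contractions work for all vertex weights. We also obtain efficient approximation schemes for min-max and max-min balanced connected partition, parameterized by the number of parts and the genus.

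## 1 Introduction

Liquid democracy lets a voter hand her vote to someone she trusts, who may pass it on. Votes therefore accumulate at the *sinks*, the voters who cast ballots themselves. When voters name several possible delegates, a central mechanism can choose among them so that no sink becomes too powerful.

Dey, Maiti and Sharma [1] studied this problem under the name RESOLVE DELEGATION. They single out the number $t$ of sinks as a parameter that is often small, and they close by asking for FPT algorithms with ratio $o(\log n)$. The parameter $t$ alone cannot give an approximation scheme unless P = NP, since their reduction for three sinks has a constant gap. That reduction starts from directed disjoint paths, so it depends on trust running in one direction only.

We consider networks in which almost all trust between delegating voters is mutual, and which can be drawn on a fixed surface. We show that the optimum can then be approximated arbitrarily well in FPT time.

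### 1.1 Related Work

Gölz et al. [2] identified the problem with minimum congestion confluent flow. For that problem, Chen et al. [3] gave a $(1+\ln t)$-approximation and proved hardness of $\frac12\log_2 t$ in general digraphs.

With mutual trust, the problem is a rooted form of balanced connected partition. For the unrooted form, Chlebíková [4] gave a $4/3$-approximation for max-min bipartition. Chen et al. [5] gave a $t/2$-approximation for the unweighted min-max problem with $t\ge3$, and Casel et al. [6] gave 3-approximations for every $t$. Wu [7] asked for an approximation scheme for two parts on grid graphs. The bicriteria scheme for planar bisection [8] does not require connected parts.

We borrow several ideas. Irrelevant vertices are due to Robertson and Seymour [9], and our normal form inside nested cycles follows Adler et al. [10]. We use a variant of Baker's layering [11] and the approximate dynamic programming of Lampis [12]. Lemma 1 is a version of the greedy bound for the carpool problem [13]. Lemma 2 is a variant of the gap and priority orders on words [14].

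### 1.2 Our Contribution

Table 1 lists our results. All algorithms are deterministic. They run in time $f\cdot n^{O(1)}$, where $f$ is a computable function of $\varepsilon$ and the listed parameters, and the exponent is an absolute constant.

| Problem | Parameters | Result |
|---|---|---|
| RESOLVE DELEGATION | $t,g,\alpha$ | $(1+\varepsilon)$-approximation [Theorem 4] |
| Min-max and max-min connected $t$-partition with $k$ precolored vertices | $t,g,k$ | $(1\pm\varepsilon)$-approximation [Theorem 3] |
| All achievable vectors of part weights | $t,g,k$ | error $\varepsilon$ times the total weight [Theorem 3] |
| Contraction independent of the weights | $t,g,k$ | treewidth $O(\log n/\log\log n)$ [Theorem 2] |

*Table 1. Summary of results.*

The main obstacle is that rerouting the boundary between parts moves weight, possibly far from where the rerouting happens. We must reroute an unbounded number of times, so even small errors could add up. Theorem 1 shows that one can always reroute so that weight moves toward the parts that are furthest below their targets. The error then stays bounded.

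## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. Genus means Euler genus. An embedding is *cellular* if every face is an open disc. A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has terms $x_i\preceq x_j$ with $i<j$. We use the following known results.

- **(F1)** A connected graph of genus at most $g$ can be cellularly embedded in a surface of genus at most $g$ in time $f(g)\,n$ [15].
- **(F2)** For an absolute constant $c$, every graph of genus at most $g$ and treewidth at least $c(g+1)r$ has an $r\times r$ grid minor [16]. A grid of side $(g+1)(r+1)$ embedded in a surface of genus at most $g$ has an $r\times r$ subgrid lying in a closed disc bounded by its outer cycle [17].
- **(F3)** The treewidths of a graph cellularly embedded in a surface of genus $g$ and of its dual differ by at most $g+1$ [18].
- **(F4)** For a graph of treewidth $\tau$, a binary tree decomposition of width $O(\tau)$ and height $O(\log n)$ can be found in time $2^{O(\tau)}n^{O(1)}$ [19].
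- **(F5)** Given a family $\mathcal A$ of partitions of a set $U$, one can find in time $|\mathcal A|2^{O(|U|)}$ a subfamily of size at most $2^{|U|}$ with the following property. For every partition $Q$ of $U$, if the join of $Q$ with some member of $\mathcal A$ has a single block, then so does its join with some member of the subfamily [20].
- **(F6)** Finite products of wqos are wqos. Finite sequences over a wqo form a wqo under domination by a subsequence [21].

### 2.1 Problem Definition

**Definition 1 (RESOLVE DELEGATION).** The input is a digraph with $n$ vertices and $t$ sinks, in which every vertex can reach a sink. A *resolution* selects one outgoing arc at each non-sink so that no cycle is formed. The weight of a sink is the number of vertices, itself included, that reach it along selected arcs. The goal is to minimize the largest weight $\lambda$.

An arc between two non-sinks is *one-way* if its reverse is absent. We write $\alpha$ for the number of one-way arcs and $g$ for the genus of the underlying undirected graph.

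**Definition 2.** A *connected $t$-partition* of an undirected graph is a partition $(V_1,\dots,V_t)$ of its vertices into nonempty sets that induce connected subgraphs. Vertices of $V_i$ have *color* $i$. For vertex weights $w\ge0$ with total $W$, the *load* of color $i$ is $w(V_i)$.

We identify a connected partition of a contraction of $G$ with the corresponding connected partition of $G$. Throughout, $0<\varepsilon\le1$.

## 3 Structural Results

### 3.1 Loads and Words

Fix $\eta>0$. Call $x\in\mathbb R^t$ *balanced* if its coordinates sum to zero and
$$x(S):=\sum_{i\in S}x_i\le \eta\,|S|\,(t-|S|)\qquad\text{for all }S\subseteq[t].$$
A balanced vector satisfies $|x_i|\le (t-1)\eta$ for all $i$.

**Lemma 1.** Let $x$ be balanced, with $x_1\le\dots\le x_t$. Transfer a total amount of at most $\eta$ between coordinates, always from a larger index to a smaller one. The result is balanced.

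*Proof.* Suppose that $x(S)$ increases, and let $s=|S|$. There are $i\in S$ and $j\notin S$ with $i<j$, so before the transfer
$$2x(S)\le x(S\setminus\{i\})+x(S\cup\{j\})\le \eta\,\bigl(2s(t-s)-2\bigr).$$
Thus the inequality for $S$ had slack at least $\eta$. ∎

Let $\pi$ be a linear order on $[t]$, and let $u,v$ be words over $[t]$. Write $u\preceq_\pi v$ if $v$ can be cut into $|u|$ nonempty blocks so that the $i$th letter of $u$ is the $\pi$-least letter of the $i$th block. Write $u\preceq v$ if this holds for every $\pi$. The blocks may depend on $\pi$.

**Lemma 2.** The relation $\preceq$ is a wqo.

*Proof.* By closure under products, it suffices to treat one order $\pi$. We use induction on the alphabet, starting from the empty one. Let $c$ be the least letter. Words without $c$ form a wqo by induction.

Write any other word as $v_0cv_1c\cdots cv_r$, with no $c$ in the $v_i$, and associate with it the triple $(v_0,(v_1,\dots,v_{r-1}),v_r)$. These triples form a wqo by (F6). Suppose that the triple of $u$ is below that of $v$. The stretch of $v$ between two consecutive matched factors contains $c$, and can serve as one block. Hence $u\preceq_\pi v$. ∎

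### 3.2 An Irrelevant Vertex

We describe a partition by its boundary in the dual graph. Let $\Gamma$ be a simple graph embedded in a surface $\Sigma$ of genus at most $g$, with the following data.

- The faces have nonnegative weights with total at most $M\eta$, for an integer $M$.
- At most $k$ faces are *terminals*. Each has a color in $[t]$, and every color occurs.
- Between $1$ and $2(t+g)$ vertices are *pins*.
- A target vector $b\in\mathbb R^t$ is fixed.

We regard weights and terminals as points in their faces.

A *border* is a subgraph $H$ that contains all pins and satisfies two conditions. First, pins have degree at least two in $H$, and its other vertices have degree exactly two. Second, $H$ has exactly $t$ faces, all open discs, and the $i$th contains precisely the terminals of color $i$. In particular, $H$ is connected.

Points of the $i$th face have color $i$, and the weight in that face is the $i$th load. A border is *good* if its load vector minus $b$ is balanced.

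Euler's formula shows that the degrees of the pins in a border sum to at most $6(t+g)$. When the faces of $H$ are cut into pieces by curves avoiding the pins and terminals, call a piece *plain* if it contains no terminal and has no pin on its boundary. At most $\kappa=k+6(t+g)$ pieces are not plain.

**Theorem 1.** There is a computable $N=N(t,k,g,M)$ with the following property. Let $D_1\subset\dots\subset D_N$ be closed discs bounded by disjoint cycles $C_1,\dots,C_N$ of $\Gamma$, and let $v$ be a vertex in the interior of $D_1$. Suppose that $D_N$ contains no pin, no terminal and no weight. If a good border exists, then some good border avoids $v$.

We will take an extremal good border and cut its faces along the cycles. Claim 2 shows that if there are few dead ends, then a large grid of parallel strands can be simplified. Claim 3 uses this to bound the number of dead ends, one color at a time.

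*Proof.* Put $D_0=\{v\}$. For $i=1,\dots,N$ in turn, shrink $D_i$ to a minimal disc that is bounded by a cycle and has $D_{i-1}$ in its interior. Then no path joins two vertices of $C_i$ through the interior of $D_i$ while avoiding $D_{i-1}$.

Let $C=\bigcup_i C_i$. Choose a good border $H$ with the fewest edges outside $C$, and suppose that $v\in H$. An *improvement* is a good border in $H\cup C$ that omits an edge of $H$ outside $C$. By the choice of $H$, none exists.

There is no cycle of $H$ in $D_N$, since it would enclose a face without a terminal. So the components of $H\cap C_i$ are paths. Contract each to a *node* of *height* $i$. An improvement in the contracted graph lifts to the original graph.

The nodes cut the cycles into *rungs*, and they cut $H\cap D_N$ into *links*. If a subpath of $H$ and a rung bound a disc in $D_N$ whose interior avoids $H$, then exchanging them is an improvement. We call this a *shortcut*.

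**Claim 1.** Every link except the one through $v$ joins two consecutive cycles. No node has two inward links. Every face of $H\cup C$ in $D_N$ has at least two rungs on its boundary.

*Proof.* Minimality of the discs excludes a link that leaves $C_i$ inward and returns to $C_i$, except the link through $v$. In particular, no node of height $1$ has two inward links.

Suppose that this holds at height $i<N$, so every node there has an outward link. Consider a path of $H$ in the next annulus that returns to $C_i$ and consists of one link, or of two links meeting on $C_{i+1}$. With an arc of $C_i$ it bounds a disc in the annulus. Choose the path with this disc minimal. An outward link at an interior node of the arc would give a smaller disc. So the arc is a rung, and we have a shortcut. This proves the first two assertions by induction.

A face with only one rung would also give a shortcut. ∎

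Call a node *crossing* if it has an inward link, and *turning* otherwise. A path of $H$ that leaves a node outward climbs through crossing nodes all the way to $C_N$.

A face of $H\cup C$ between consecutive cycles lies between two links. Its inner boundary is one rung or one turning node. Its outer boundary is an arc whose interior nodes are turning. By the last assertion of Claim 1, $C_1$ has a turning node, and a turning node of height $i<N$ forces one of height $i+1$. Thus every cycle has a turning node.

**Cells.** An *$L$-cell* is a face of $H\cup C_1\cup\dots\cup C_L$. Each face of $H$ is a disc, so its $L$-cells form a tree, with rungs as edges. The boundary of a cell of degree $d\ge1$ alternates between $d$ rungs and $d$ walks in $H$, which we call its *sides*. A side may be a single turning node.

A plain cell of degree one is a *finger*. A plain cell of degree two is a *square*. If a rung of height at most $L$ cuts off a plain part of a face of $H$, then that part contains an $L$-finger. Hence the number of $L$-fingers of a given color is nondecreasing in $L$.

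In a forest, the degrees that exceed two sum to at most three times the number of leaves. So if a set of colors has at most $\varphi$ $L$-fingers, then its $L$-cells other than squares have total degree at most
$$\beta(\varphi)=4\varphi+6\kappa.$$

An *$m$-window* consists of $m$ disjoint subpaths of $H$, each climbing from a common height $i$ to height $i+m+1$. Consecutive paths must be joined by a rung at each height $i+1,\dots,i+m$, forming an $m\times m$ grid whose inner faces are faces of $H\cup C$. The colors of the window are the colors of these rungs.

**Claim 2.** For every $\varphi$ there is an $m=m(\varphi)\ge2$, computable from $\varphi,t,k,g,M$, with the following property. If at most $\varphi$ $L$-fingers have a color in $S$, then $D_L$ contains no $m$-window with all its colors in $S$.

*Proof.* Take such a window, with $m$ to be chosen. Let $\Delta$ be a disc slightly larger than its grid. Then $H$ crosses $\partial\Delta$ in $2m$ points.

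Call the components of $\Sigma\setminus(H\cup\Delta)$ *regions*. They are discs. The degree of a region is the number of arcs of $\partial\Delta$ on its boundary. A plain region of degree one either borders the left or right side of $\Delta$, or corresponds to a part cut off by a top or bottom rung of the window. Each such part contains its own $L$-finger with color in $S$. So there are at most $\varphi+2$ plain regions of degree one.

A *lane* is a plain region of degree two. It lies between two *chords*, meaning pin-free paths of $H$ outside $\Delta$ with both ends on $\partial\Delta$. The arcs of $\partial\Delta$ cut each face of $H$ into a tree of pieces, and only two leaves of these trees lie in $\Delta$. Hence the regions other than lanes have total degree at most $\beta(\varphi+4)$.

Adjacent lanes form sequences. A sequence cannot be cyclic, since it would then fill $\Sigma\setminus\Delta$ and leave no room for terminals. Scan each sequence, and mark a lane whenever it brings the weight accumulated since the previous mark above $\eta$. At most $M$ lanes are marked.

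A *bundle* is a maximal sequence of chords with unmarked lanes between them. Its lanes weigh at most $\eta$ in total. Its *word* lists the color before its first chord, the colors of its lanes, and the color after its last chord.

The *pattern* of $H$ is the embedded graph $(H\setminus\Delta)\cup\partial\Delta$, up to homeomorphism. We record the disc $\Delta$, the pins, the marks, and the color and terminals of each region. We do not record weights. Its *frame* is obtained by collapsing each bundle to one chord. A frame has at most $\beta(\varphi+4)+2M$ points on $\partial\Delta$, and its pins have total degree at most $\kappa$. There are finitely many such frames, and a pattern is determined by its frame and its words.

Now consider all abstract patterns with these frames. Call one *valid* if its points on $\partial\Delta$ can be paired by disjoint curves in $\Delta$ to give a border with the recorded colors. Write $P'\preceq P$ if the two patterns have the same frame and each word of $P'$ is below the corresponding word of $P$.

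By Lemma 2 and (F6), every infinite sequence of valid patterns contains an increasing pair. Therefore, for all sufficiently large $m$:

> Every valid pattern $P$ with $2m$ points on $\partial\Delta$ has a valid pattern $P'\preceq P$ with fewer points.

For a given $m$, this is a statement about finitely many combinatorial maps. So we can find such an $m\ge2$ by exhaustive search. Fix it, let $P$ be the pattern of $H$, and take $P'$ as above.

Process the bundles one at a time. Let $x$ be the current load vector minus $b$, and let $\pi$ order the colors by increasing $x_i$. Cut the word of the bundle into the blocks that witness $\preceq_\pi$ for the corresponding word of $P'$. Delete the chords inside each block, and give the block its $\pi$-least color. The two end regions keep their colors, because the frames agree. Weight at most $\eta$ moves, always toward earlier colors, so $x$ stays balanced by Lemma 1.

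When all bundles have been processed, the drawing outside $\Delta$ has pattern $P'$. It remains to realize a pairing that witnesses its validity inside the grid. The pairing is noncrossing and has fewer than $m$ pairs, and we spend one row on each pair.

- Join top-to-top pairs in the top rows, innermost first. Treat bottom-to-bottom pairs symmetrically.
- The other pairs join top to bottom in order. Shift those going right one at a time, starting with the rightmost. Then shift those going left, starting with the leftmost.

Since $\Delta$ has no weight, the result is a good border in $H\cup C$. It omits the links in which a deleted chord ended, so it is an improvement. ∎

From now on, number the colors so that the coordinates of the load vector of $H$ minus $b$ are nondecreasing.

**Claim 3.** Suppose that at most $\varphi$ $L$-fingers have color greater than $j$. Let $m=m(\varphi)$ and $\ell=L-2m\ge1$. Then at most $\beta(\varphi)+2M$ $\ell$-fingers have color $j$.

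*Proof.* Let $R_1$ be the closure of an $\ell$-finger of color $j$. By Claim 1 the finger lies outside $D_\ell$. It is bounded by a rung $\rho_1$ of height $\ell$ and a path $P_1$ of $H$.

We wrap it in successive strips. This produces closed discs $R_1\subset R_2\subset\cdots$ without pins or terminals, and disjoint subpaths $P_1,P_2,\dots$ of $H$, with two properties.

1. $R_i$ is a union of closed $L$-cells, and $H\cap R_i=P_1\cup\dots\cup P_i$. Its boundary consists of $P_i$, the end links of the earlier paths, and rungs of height less than $\ell+i$.
2. $P_i$ leaves both its ends outward from height $\ell+i-1$. Its ends are joined by an arc $\rho_i$ of that cycle whose interior avoids $P_i$. The sector $A_i$ of the next annulus that lies over $\rho_i$, between the end links of $P_i$, is contained in $R_i$.

Both hold for $i=1$. Given $R_i$ with $i<m$, let $Q_i$ be $P_i$ without its two end links. Its ends are distinct crossing nodes of height $\ell+i$. The *far side* of $Q_i$ is the side facing away from $R_i$. Let $c_i$ be the color there. We stop in either of two cases:

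- (a) $c_i\le j$;
- (b) $c_i>j$, and some $L$-cell along the far side of $Q_i$ is not a square.

*Adding a strip.* Suppose that we do not stop. Walk along the far side of $Q_i$, from the rung at one end to the rung at the other. Each square is entered by one rung and left by its other rung. This is a walk without backtracking in a tree, so the squares are distinct. Their opposite sides form a pin-free path $P_{i+1}$. The first and last squares lie directly over the two end rungs. Hence $P_{i+1}$ leaves both its ends outward from height $\ell+i$.

The path $P_{i+1}$ shares no edge with any $Q_h$, $h\le i$. For $h<i$, both sides of $Q_h$ lie in $R_i$. For $h=i$, one side lies in $R_i$, and the other uses exactly one side of each of our distinct squares.

Consequently, if $P_{i+1}$ met $P_h$, it would have an end on an end link of $P_h$. Comparing heights, this would be an end of $Q_i$. But the outward link there belongs to $Q_i$, a contradiction. So $P_{i+1}$ is disjoint from the earlier paths.

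The closed strip of squares is therefore a disc meeting $R_i$ exactly in $Q_i$. Adding it gives a disc $R_{i+1}$ with property 1. Let $\rho_{i+1}$ consist of the two end rungs and the outer arc of $A_i$. Its interior nodes lie in $R_i$, so they avoid $P_{i+1}$. Hence the boundary of $R_{i+1}$ misses the interior of $A_{i+1}$. Since $A_{i+1}$ contains the first square, it lies in $R_{i+1}$. This gives property 2.

*The process stops.* If we reached $P_m$, then the initial segments of $P_1,\dots,P_m$, between heights $\ell+m-1$ and $L$, would form an $m$-window with colors greater than $j$. Claim 2 forbids this.

*In case (a), $R_i$ weighs more than $\eta$.* Replace $P_1,\dots,P_i$ by $\rho_1,\dots,\rho_i$. These are disjoint paths in the disc $R_i$ with the same ends, so the replacement is an isotopy supported near $R_i$ and gives a border. The sectors $A_1,\dots,A_{i-1}$ have no weight. The rest of $R_i$ had colors at least $j$ and now has color $c_i\le j$. If $R_i$ weighed at most $\eta$, Lemma 1 would make this an improvement.

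*Counting.* Run the process in $H$ from every $\ell$-finger of color $j$. We show that a given side of an $L$-cell occurs along the far side of $Q_i$ for at most one choice of finger and index $i$.

Suppose that it occurs for both $Q_i$ and $Q'_{i'}$. These paths then share an edge and have the same far side there. This also holds when the side is a single turning node, since that node is interior to both paths. Look at the cell on the near side of the shared edge. If its color is $j$, then $i=i'=1$ and the fingers coincide. Otherwise it is a square of both preceding strips, and its other side occurs along both $Q_{i-1}$ and $Q'_{i'-1}$. Induction finishes the argument.

It follows that at most $\beta(\varphi)$ processes stop in case (b). It also follows that each square lies in at most two strips overall. The final discs thus have total weight at most $2M\eta$, so at most $2M$ processes stop in case (a). ∎

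**End of the proof.** Set $\varphi_t=0$ and $L_t=N$. For $j=t,\dots,1$, set
$$\varphi_{j-1}=\varphi_j+\beta(\varphi_j)+2M,\qquad L_{j-1}=L_j-2m(\varphi_j).$$
Let $m=m(\varphi_0)$, and choose $N$ so that $L_0=2m(\beta(\varphi_0)+1)+1$. By Claim 3 and monotonicity, at most $\varphi_j$ $L_j$-fingers have color greater than $j$. In particular, there are at most $\varphi_0$ $L_0$-fingers altogether.

At most $\beta(\varphi_0)$ cells inside $D_{L_0}$ are not squares. So for some $i$ with $i+2m\le L_0$, all cells between $C_i$ and $C_{i+2m}$ are squares. In this range, the cell over a rung has exactly one outer rung. The cell over a turning node has exactly two outer rungs, with one turning node between them.

Starting from a turning node of height $i$, we obtain nested turning nodes of heights $i,\dots,i+m-1$. The paths climbing from their left links form an $m$-window between heights $i+m-1$ and $i+2m$. This contradicts Claim 2 with $S=[t]$. Hence $v\notin H$. ∎

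### 3.3 Contracting to Sublogarithmic Treewidth

To apply Theorem 1 we need weightless discs. Discarding the weight in a band of breadth-first layers is not enough, because a disc bounded within the band may enclose deeper parts of the graph. We therefore also discard the deeper components that are much smaller than the component above them.

**Theorem 2.** There is a computable $c=c(t,k,g,\varepsilon)$ with the following property. Given a connected graph $G$ of genus at most $g$ with $n\ge4$ vertices, one can compute in time $c\,n^{O(1)}$ at most $c\log n$ contractions of $G$, each of treewidth at most $c\log n/\log\log n$. For all weights $w\ge0$, every connected $t$-partition $(V_i)$ of $G$ and every set $X$ of at most $k$ vertices, one of these contractions has a connected $t$-partition $(V_i')$ with
$$V_i'\cap X=V_i\cap X\quad\text{and}\quad |w(V_i')-w(V_i)|\le\varepsilon W\qquad\text{for all }i.$$

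*Proof.* We may assume $t\ge2$ and $W>0$. Embed $G$ by (F1) and triple its edges, so that its dual $\Gamma$ is simple.

Call the vertices and faces of $\Gamma$ *elements*. There are $\nu=O(n+g)$ of them. Their incidence graph $\mathcal R$ is drawn on the surface, meeting $\Gamma$ only in vertices. The *depth* of an element is its distance in $\mathcal R$ from a fixed face $f_0$. Vertices have odd depth. An *$a$-component* is a component of the subgraph of $\mathcal R$ on the elements of depth at least $a$. Put
$$M=\lceil 2t/\varepsilon\rceil,\qquad N=N(t,k+t,g,M),\qquad B=8N+2,\qquad q=1+\lceil(\log\nu)^{1/3}\rceil,$$
$$\delta=\frac{\varepsilon}{4(k+3t+3g)},\qquad p=\left\lceil\frac{1+\log_q\nu}{\delta}\right\rceil,\qquad s=(q+1)(2g+q+1)(2N+2).$$
We build one contraction for each residue modulo $p$.

*Discarded elements.* The *bands* are the depth intervals $[a,a+B)$, where $a=hB$ and $h\ge1$ has the chosen residue. The *middle* of a band is depth $a+4N+1$. For a band starting at $a$, an $(a+B)$-component is *large* if it has at least a $1/q$ fraction of the elements of the $a$-component containing it. Otherwise it is *small*. Each $a$-component contains at most $q$ large components. Let $Z$ consist of all elements in bands or in small components.

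An element lies in a band for at most one residue. The size of its component can drop by a factor $q$ at most $\log_q\nu$ times. So, for a uniformly random residue, each element lies in $Z$ with probability at most $\delta$.

*The deletion rule.* We maintain a cellularly embedded spanning subgraph $\Gamma'$, initially $\Gamma$. Depths always refer to $\Gamma$. Every deleted edge will have an end at the middle of a band. Consequently, the depths of the elements in any closed face of $\Gamma'$ differ by at most four.

Suppose that, for a band starting at $a$, the graph $\Gamma'$ has $s$ disjoint paths from depth less than $a$ to some $(a+B)$-component $K'$. This can be tested by maximum flow. Let $K$ be the $a$-component containing $K'$.

Start each path at its last vertex of depth less than $a$. The rest of the path then lies in $K$. End it at its first subsequent vertex in $K'$ or in a large $(a+B)$-component. Keep $s/(q+1)$ paths that end in the same component $K^*$.

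In $\mathcal R$, take a spanning tree of the elements of depth less than $a$, and a spanning tree of $K^*$. If we contract these trees, the paths become parallel edges between two vertices. By Euler's formula, the faces $F$ of this two-vertex graph satisfy
$$\sum_F\bigl(\deg(F)/2-\chi(F)\bigr)\le g.$$
A disc of degree two contributes zero, and any other face contributes at least $\deg(F)/4$. The other faces therefore occupy at most $2g$ corners at the first vertex. Moreover, each large $(a+B)$-component of $K$ other than $K^*$ lies in a single face.

Hence there are $2N+2$ consecutive discs of degree two that contain no such component. Together with the $2N+1$ open paths between them, they form an open disc $\Omega$ disjoint from both trees. Choose a vertex $v$ at the middle of the band on the central path.

Let $U_0=\{v\}$, and let $U_i$ be the union of the closed faces of $\Gamma'$ that meet $U_{i-1}$. For $i\le N$, depths in $U_i$ differ from that of $v$ by at most $4i$. So $U_i$ stays in the band and avoids the trees. It also stays between the $i$th paths to the left and right of the central one. Thus $U_N\subset\Omega$.

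The connected set $U_{i-1}$ lies in the interior of $U_i$. So the boundary of $U_i$ contains a cycle enclosing $U_{i-1}$ in $\Omega$. This gives $N$ disjoint nested cycles around $v$.

Consider an element in the outermost of their discs. Its shortest path to $f_0$ meets the outermost cycle, so the element belongs to $K$. It is in no large $(a+B)$-component, because it lies in $\Omega$. Therefore **every element of this disc belongs to $Z$**.

Delete an edge of the central path at $v$. This edge lies on a cycle inside the disc, so it separates two distinct faces. The embedding stays cellular, and the deletion corresponds to an edge contraction in $G$. Repeat until the rule no longer applies, and output the dual $G'$ of $\Gamma'$. The construction never uses $w$, $X$ or $(V_i)$.

*Treewidth.* Let $r=5s+2pB$. Suppose that $\Gamma'$ has treewidth above a sufficiently large absolute constant times $(g+1)^2r$. By (F2) it has a $2r\times2r$ grid minor drawn in a disc. Inside it, choose an $r\times r$ subgrid whose disc avoids $f_0$.

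The outer $2s+pB$ rings of this subgrid give nested cycles of $\Gamma'$, numbered from the outside. Let $d_i$ be the least depth on the $i$th cycle. Every element strictly inside that cycle has depth greater than $d_i$, so $d_{i+1}\ge d_i+2$.

Some band starts at a depth $a$ with $d_s<a\le d_s+pB$. Then $d_{s+pB}\ge a+B$. So the last $s$ rings lie in one $(a+B)$-component $K'$, while each of the first $s$ rings has a vertex of depth less than $a$.

There are also $s$ disjoint rows of the grid that meet all these rings. Fewer than $s$ vertices must miss one of the first rings, one of the last rings and one of these rows. By Menger's theorem the deletion rule applies, a contradiction. With (F3), we conclude that
$$\operatorname{tw}(G')=O\bigl((g+1)^2(s+pB)\bigr)\le c\log n/\log\log n.$$

*Loads.* Fix $w$, $X$ and $(V_i)$. As terminals take $X$ and one vertex of each part, with their colors.

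Choose a spanning tree of each part. Take the duals of all edges outside these trees, and repeatedly remove vertices of degree one. The resulting subgraph $H$ of $\Gamma$ has $t$ faces, which are open discs corresponding to the parts. As pins take its vertices of degree at least three, or one arbitrary vertex if there are none. By Euler's formula there are at most $2(t+g)$ pins, so $H$ is a border.

By Markov's inequality and the choice of $\delta$, some residue has $w(Z)\le\varepsilon W/2$ and no pin or terminal in $Z$. Set the weights in $Z$ to zero. Let $b$ be the resulting load vector of $H$, and put $\eta=W/M$. Then $H$ is good.

By Theorem 1, a good border survives every deletion, always with the same $b$ and $\eta$. The faces of the last one give a connected $t$-partition of $G'$ that agrees with $(V_i)$ on $X$. With the original weights restored, each load differs from $w(V_i)$ by at most $(t-1)\eta+w(Z)\le\varepsilon W$. ∎

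## 4 FPT Algorithms

The contractions have sublogarithmic treewidth, so we can afford a running time that is singly exponential in the treewidth. We round loads geometrically to avoid a factor $n^t$.

**Lemma 3.** Let $G$ have treewidth $\tau$, nonnegative integer weights with total at most $U\ge2$, and some precolored vertices. In time
$$(2t)^{O(\tau+t)}\,(\varepsilon^{-1}\log n\log U)^{O(t)}\,n^{O(1)}$$
one can compute a list of connected $t$-partitions respecting the precoloring. For every such partition, the list contains one whose loads agree with it, coordinatewise, within a factor $1+\varepsilon$.

*Proof.* Take the decomposition from (F4). Choose $\gamma=\Theta(\varepsilon/\log n)$ so that $(1+\gamma)^{h+1}\le1+\varepsilon$, where $h$ is its height. Each vertex is *owned* by the highest bag containing it.

Introduce auxiliary vertices $z_1,\dots,z_t$. Given a coloring, choose one *anchor* of each color $i$ and join it to $z_i$. The coloring is a connected $t$-partition exactly when these edges and the monochromatic edges form a connected spanning graph after the $z_i$ are identified.

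A partial solution for a subtree colors the vertices in its bags, respecting the precoloring. It also selects at most one anchor of each color among the vertices owned in the subtree. We require each of its components to meet the top bag or some $z_i$. It then induces a partition of that bag together with the $z_i$.

Group partial solutions by three data:

- the coloring of the top bag;
- the set of colors that have an anchor;
- the loads of the owned vertices, with nonzero loads rounded down to powers of $1+\gamma$.

Work bottom-up. Combine all compatible entries of the children with all choices at the current bag, and reduce each group by (F5).

In any complete solution, a discarded entry can be replaced by a retained entry of the same group. By (F5) the result can be kept feasible, and each partial load changes by a factor of at most $1+\gamma$. By induction, a subtree of height $h'$ incurs a factor of at most $(1+\gamma)^{h'+1}$. Counting the groups gives the running time. ∎

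**Theorem 3.** Let $G$ be a connected graph of genus at most $g$, with nonnegative rational weights and at most $k$ precolored vertices. Consider the connected $t$-partitions that respect the precoloring. In time $f(t,k,g,\varepsilon)\,|I|^{O(1)}$, where $|I|$ is the input size and $f$ is computable, one can report that none exists, or compute all of the following:

1. a list of $(2/\varepsilon)^{O(t)}$ such partitions, which matches every achievable load vector within $\varepsilon W$ in each coordinate;
2. one whose largest load is at most $1+\varepsilon$ times the minimum possible;
3. one whose smallest load is at least $1-\varepsilon$ times the maximum possible.

*Proof.* We may assume $W>0$, and it suffices to achieve errors $O(\varepsilon)$.

For item 1, round the weights down to multiples of $\varepsilon W/n$. Apply Lemma 3 to each contraction from Theorem 2, skipping those that merge differently precolored vertices. Taking $X$ to be the precolored set shows that every achievable load vector is matched within $O(\varepsilon W)$. Keep one partition in each cube of side $\varepsilon W$.

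For $\tau\le c\log n/\log\log n$, the factor $(2t)^{O(\tau)}(\log n)^{O(t)}$ is at most $n$ once $n$ exceeds a computable function of the parameters. This gives the running time.

Item 2 follows from item 1 with accuracy $\varepsilon/t$, since the largest load is always at least $W/t$.

For item 3, let $\mu$ be the optimum. We may assume $\mu>0$. For the analysis, decrease the weights until every part of an optimal partition weighs exactly $\mu$. The contractions do not depend on the weights, so Theorem 2 with accuracy $\varepsilon/t$ applies to these decreased weights. Hence some contraction has a feasible partition with all loads at least $(1-\varepsilon)\mu$.

Among the numbers $2^iw(u)$, where $u$ is a vertex and $0\le i\le\log_2n$, there is a $\mu'$ with $\mu'\le\mu\le2\mu'$. For each positive candidate, cap the weights at $2\mu'$, round them down to multiples of $\varepsilon\mu'/n$, and apply Lemma 3 to the contractions. The best partition found has smallest load at least $(1-O(\varepsilon))\mu$. ∎

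To return to delegations, we guess which one-way arcs are used and treat their tails as additional sinks.

**Theorem 4.** RESOLVE DELEGATION has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $f(t,g,\alpha,\varepsilon)\,n^{O(1)}$, for a computable function $f$.

*Proof.* Guess the set $A$ of one-way arcs used by an optimal resolution. Their tails are distinct. Call these tails and the original sinks *roots*. Removing $A$ from the resolution leaves one tree for each root.

For each arc of $A$, guess which tree contains its head. Discard a guess if following these assignments from root to root creates a cycle. The number of guesses depends only on $t$ and $\alpha$.

Delete all one-way arcs, and let $G$ be the underlying undirected graph of what remains. Give each root its own color, and precolor the heads as guessed. For the correct guess, the trees of the optimal resolution form a connected partition respecting this precoloring.

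Conversely, take any such partition and orient a spanning tree of each part toward its root. All required arcs exist: an original sink is the root of its part, and the remaining arcs between non-sinks are reciprocated. Adding $A$ gives a resolution. The weight of each sink is a sum of loads determined by the guess.

Discard guesses with conflicting precolors, or in which a component of $G$ has no root, or in which a head and its assigned root lie in different components. Apply Theorem 3(1) to each of the at most $t+\alpha$ components, with unit weights and accuracy $\varepsilon/(t(t+\alpha))$. Try all combinations of the resulting lists, and return the best resolution.

For the correct guess, some combination matches every sink weight of the optimal resolution within $\varepsilon n/t$. The optimum is at least $n/t$, which proves the ratio. ∎

## 5 Conclusion and Future Direction

We have shown that RESOLVE DELEGATION has an efficient approximation scheme when parameterized by the number of sinks, the genus and the number of one-way arcs. For these parameters, this answers the approximation question of [1] with ratio $1+\varepsilon$.

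The function $f$ is computable, but it comes from a well-quasi-ordering argument and we give no elementary bound on it. It would be interesting to find an explicit bound in Claim 2. Our proof also leaves open whether either of the parameters $g$ and $\alpha$ can be dropped. They cannot both be dropped unless P = NP.
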